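\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\cx}{\mathsf{C}}
\newcommand{\fb}{\bar f}
\newcommand{\fh}{\widehat f}
\newcommand{\Ih}{\widehat I}
\newcommand{\mh}{\widehat\mu}
\newcommand{\Bh}{\widehat{\mathcal B}_n}
\newcommand{\cross}{\mathrm{cross}}
\newcommand{\smpl}{\mathrm{smpl}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{center}
{\bf\LARGE How hard is it to analyze RL fine-tuning?\\[4pt]
A pathwise proof of Mou's oracle inequality}
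\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Mou's oracle inequality for learning the value
function in diffusion fine-tuning. Along each trajectory, It\^o's formula
turns the quadratic part of the estimating equation into a first-order
energy plus a martingale. This identity yields both coercivity and
concentration, and the proof then takes place at a single radius. The bound
improves on the original by logarithmic factors and no longer involves the
constant that controls time derivatives. The original statement needs a
correction in two extreme regimes, as we show by counterexamples. Our bound
holds in those regimes too, and implies the original statement outside them.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is a common way to steer a pre-trained diffusion
model towards a reward. Under a Kullback--Leibler penalty, an exponential
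transform $f^*$ of the optimal value function solves a linear parabolic
equation. Mou~\cite{Mou25b} estimates $f^*$ by solving an empirical
variational inequality over a convex class $\F$. His main result,
\cite[Theorem~1]{Mou25b}, has the form
\begin{equation}\label{eq:oracle}
 \|\fh-f^*\|_{\sE}\le c\tau\inf_{f\in\F}\|f-f^*\|_{\sV}
 +\rho^*+\rho^{\cross}+\rho^{\smpl}.
\end{equation}
Here $\sE$ and $\sV$ are first-order Sobolev norms, and the last three terms
are critical radii. The estimating equation contains second derivatives, yet
their metric entropy appears only in $\rho^{\smpl}$, which vanishes as the
trajectories are observed more densely.

The original proof uses thirteen lemmas. It derives coercivity from the
Fokker--Planck equation, bounds the variance of a bilinear process in both
arguments, and handles the random size of the error by peeling. We ask:
\begin{quote}
\emph{Can the cancellation of second derivatives behind \eqref{eq:oracle} be
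read off a single trajectory?}
\end{quote}
For the quadratic term it can, and this removes most of the work.
\begin{itemize}
\item We prove the oracle inequality from three short lemmas, one each for
the quadratic term, the linear term and the sampling of times. Nothing is
imported from~\cite{Mou25b}. The probabilistic inputs are general moment and
chaining inequalities, stated in Section~\ref{sec:tools}.
\item Theorem~\ref{thm:main} uses a subset of the original assumptions and
has sharper radii. Corollary~\ref{cor:mou} deduces \eqref{eq:oracle} with the
radii exactly as printed in~\cite{Mou25b}.
\item The corollary excludes two regimes: super-polynomially small failure
probability with a drift that is not sub-Gaussian, and unboundedly large
radii. The original proof tacitly excludes both, and the printed statement
is false in each (Proposition~\ref{prop:counter}).
\end{itemize}
Section~\ref{sec:prelim} describes the model, Section~\ref{sec:main} states
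the results, and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:disc} lists open questions. The appendix contains the
counterexamples and plays no part in the proof.

\paragraph{Notations:} We write $|\cdot|$ for Euclidean and Frobenius norms,
$\|Y\|_m=(\E|Y|^m)^{1/m}$, and $[f]=|f|+|\nabla f|$. With $\mathcal N$ the
covering number, the Dudley integrals are\footnote{The definition
in~\cite{Mou25b} prints the exponent $k$, but its calculations use $1/k$.
The exponent $1/k$ gives the stronger theorem.}
$\J_k(\mathcal H;d)=\int_0^\infty(\log\mathcal N(\varepsilon;\mathcal
H,d))^{1/k}d\varepsilon$. Constants, including those in $\lesssim$, may
depend on $q,\alpha,r_{\max},T$ and on the parameters in (UE), (MB) and (DR)
below, as in the proofs of~\cite{Mou25b}. They do not depend on $n,K,\delta$
or $\F$.

\subsection{Related work}

\paragraph{Continuous-time RL:} The estimator, the assumptions and the form
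of the result are due to Mou~\cite{Mou25b}, whose proof is the only one we
know. It builds on the use of ellipticity in~\cite{MZ24,Mou25a};
see~\cite{Mou26} for general control problems. In Lemma~\ref{lem:lin} we
retain an idea of~\cite{Mou25a,Mou25b}: integrate by parts against the
two-time density, away from the diagonal. Applying It\^o's formula to a
square is the classical energy method. Suchkov~\cite{Suc26} uses it to obtain
a population-level identity for a different alignment estimator. Here we keep
the martingale term and use the identity for concentration as well.

\paragraph{Localized empirical processes:} Separating a quadratic process
from a linear one and rescaling to a sphere is standard in
regression~\cite{LM13,Men15}. We combine Bernstein's inequality with a moment
of order above two as in~\cite{MP21,ZTPM24}. Like~\cite{ZTPM24,Mou25b}, we
then apply Dirksen's chaining bound~\cite{Dir15}. Factoring out the largest
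empirical norm after symmetrization, as in Lemma~\ref{lem:smpl}, is a device
familiar from~\cite{RV08}.

\section{Preliminaries}\label{sec:prelim}

The pre-trained model is the Markov diffusion
$dX_t=b_t(X_t)\,dt+\Lambda_t(X_t)^{1/2}dW_t$ in $\mathbb R^d$, for
$t\in[0,T]$. Its marginal and transition densities are $p_t(x)$ and
$p_{s,t}(y\mid x)$.

\subsection{The linearized HJB equation}

Let $\Lop=\partial_t+b^\top\nabla+\frac12\Tr(\Lambda\nabla^2)$. Given
$\alpha>0$, a running reward $r$ and a terminal reward $y$, the target solves
the linearized Hamilton--Jacobi--Bellman equation. In the normalization
of~\cite{Mou25b}, this is
\begin{equation}\label{eq:pde}
 (\Lop+\alpha r)f^*=0,\qquad f^*_T=e^{y/\alpha}.
\end{equation}

\paragraph{Function spaces:} For a function $\phi$ on
$[0,T]\times\mathbb R^d$, abbreviate $\int_0^T\phi_t(X_t)\,dt$ to
$\int\phi\,dt$, and likewise for stochastic integrals. Put
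\[
 I(\phi)=\phi_0(X_0)+\phi_T(X_T)+\int\phi\,dt,\qquad
 \|\phi\|_m^m=\E I(|\phi|^m).
\]
This is the $\mathbb L^m$ norm of a measure of mass $T+2$. Inside these
norms, derivatives are taken to be zero at $t\in\{0,T\}$. The norms
of~\cite{Mou25b} are then, for $f\in C^{1,2}$,
\[
 \|f\|_{\sE^{k,m}}^m=\sum_{|\mathbf j|\le k}\|\partial_x^{\mathbf j}f\|_m^m,
 \quad
 \|f\|_{\sV^{k,m}}^m=\|f\|_{\sE^{k,m}}^m+\|\partial_tf\|_m^m,\quad
 \|f\|_{\sX^k}=\sup_{t,x}\Big\{|\partial_tf|+\sum_{j\le k}|\nabla^jf|\Big\}.
\]
We set $\sE=\sE^{1,2}$ and $\sV=\sV^{1,2}$.

\subsection{Observational model}

There are $n\ge2$ independent trajectories. Each is observed at times $0$ and
$T$, where $y(X_T)$ is revealed, and at $K\ge2$ further times $t_k$, where a
reward $R_k$ is revealed. Given the path, the pairs $(t_k,R_k)$ are i.i.d.,
with $t_k$ uniform on $[0,T]$, $R_k\in[-r_{\max}-1,-1]$ and
$\E[R_k\mid X,t_k]=r_{t_k}(X_{t_k})$. Write $P_n$ for the average over
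trajectories, and
\[
 \Ih(\phi)=\frac TK\sum_{k=1}^K\phi(t_k,X_{t_k},R_k),\qquad
 \mh[\phi]=P_n\Ih(\phi),\qquad D=\Lop+\alpha R .
\]

\section{Main results}\label{sec:main}

Fix $q>1$ and a convex class $\F\subset C^{1,2}$ that is compact under
$\|\cdot\|_2$. Let $\F_*=\F-\F$ and
$\F_*(\rho)=\{h\in\F_*:\|h\|_{\sE}\le\rho\}$.

\subsection{The population-level problem}

Define a random bilinear form and its mean by
\[
 \xi(f,g)=(f_Tg_T)(X_T)-\int g\,(\Lop+\alpha r)f\,dt,\qquad
 B[f,g]=\E\,\xi(f,g).
\]
The population solution is the function $\fb\in\F$ with
\begin{equation}\label{eq:pop}
 B[f^*-\fb,\,g-\fb]\le0\quad\text{for all }g\in\F .
\end{equation}

\paragraph{Technical assumptions:} The following hold throughout. They are
the assumptions of~\cite{Mou25b}, less the clauses we do not need. We take
$\tau,\kappa\ge1$ and $\eta\in[0,1]$.
\begin{description}
\item[(UE)] $\lambda_{\min}I_d\preceq\Lambda\preceq\lambda_{\max}I_d$, with
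$\lambda_{\min}>0$.
\item[(MB)] For all $t$ and $m\ge1$, each of $b_t(X_t)$, $\Lambda_t(X_t)$ and
$\nabla\cdot\Lambda_t(X_t)$ has $\mathbb L^m$ norm at most $mL$. (Hence
$d\le(L/\lambda_{\min})^2$.)
\item[(DR)] For all $m\ge1$ and $s<t$, each of
\[
 \nabla\log p_s(X_s),\qquad \sqrt{t-s}\;\nabla_y\log p_{s,t}(X_t\mid X_s),
 \qquad (t-s)\frac{\nabla_x\nabla_y^\top p_{s,t}}{p_{s,t}}(X_t\mid X_s)
\]
has $\mathbb L^m$ norm at most $L_{\mathrm{reg},m}$. The first bound also
holds at $s=T$.
\item[(MC)] $\|h\|_{\sE^{1,4q}}\le\tau\|h\|_{\sE}$ and
$\|h\|_{\sV}\le\kappa\|h\|_{\sE}$ for $h\in\F_*$.
\item[(Interp)] $\|h\|_{\sE^{1,m}}\le\sigma\sqrt m\,\|h\|_{\sE}^\eta$ for
$h\in\F_*$ and $m\ge2$.
\item[(BC)] $\|f\|_{\sX^2}\le L_\F$ for $f\in\F\cup\{f^*\}$.
\end{description}

\begin{lemma}\label{lem:cea}
Problem \eqref{eq:pop} has a unique solution, and
$\|\fb-f^*\|_{\sE}\le c\tau\inf_{f\in\F}\|f-f^*\|_{\sV}$.
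\end{lemma}
\noindent The proof is in Section~\ref{sec:mainproof}. From now on,
$e_*=f^*-\fb$.

\subsection{Data-driven estimation}

The estimator is any $\fh\in\F$ such that
\begin{equation}\label{eq:emp}
 \Bh(\fh,g-\fh)\le0\ \text{ for all }g\in\F,\qquad
 \Bh(f,g)=P_n\big[(e^{y/\alpha}-f_T)g_T\big](X_T)+\mh[g\,Df].
\end{equation}
As in~\cite{Mou25b}, the guarantee applies whenever a solution exists.

\paragraph{Critical radii:} Let $u=\log(1/\delta)\ge1$. The radii are built
from the complexities
\begin{gather*}
 \cx(\rho)=\frac{\J_2(\F_*(\rho);\sE)+\rho\sqrt u}{\sqrt n},\qquad
 \cx_2=\frac{\J_2(\F;\sX^2)+L_\F\sqrt u}{\sqrt n},\\
 \cx_j=\frac{\J_1(\F;\sX^j)+L_\F u}{n}\quad(j=0,1).
\end{gather*}
For $\diamond\in\{*,\cross,\smpl\}$, the radius $\rho^\diamond$
of~\cite{Mou25b} is the largest $\rho$ with
$\rho^2\le c_1\Psi^\diamond(\rho)$, where
\begin{align*}
 \Psi^*(\rho)&=\tau\|e_*\|_{\sV^{1,4q}}\sqrt{\log K}\,\cx(\rho)
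   +\|e_*\|_{\sX^2}\cx_0\log n,\\
 \Psi^{\cross}(\rho)&=\tau^2\kappa\rho\sqrt{\log K}\,\cx(\rho)
   +\kappa\sigma\rho^\eta\cx_1\log n,\\
 \Psi^{\smpl}(\rho)&=K^{-1/2}\big\{\tau^2\kappa\rho^\eta\cx_2
   +L_\F\cx(\rho)+L_\F\cx_0\log n\big\}.
\end{align*}
We use instead $\Phi=\Phi^*+\Phi^{\cross}+\Phi^{\smpl}$, where
$\lambda=1+K^{-1/2}\log(nK/\delta)$ and
\begin{align*}
 \Phi^*(\rho)&=\tau\|e_*\|_{\sV^{1,4q}}\sqrt{\log K}\,\cx(\rho)
   +\lambda\|e_*\|_{\sX^2}\cx_0,\\
 \Phi^{\cross}(\rho)&=\tau^2\rho\,\cx(\rho)+\lambda\sigma\rho^\eta\cx_1,\\
 \Phi^{\smpl}(\rho)&=K^{-1/2}\big\{\rho\,\cx_2+L_\F\cx(\rho)+L_\F\cx_0\big\}.
\end{align*}

\paragraph{Statistical guarantees:} Call the drift \emph{sub-Gaussian} if
$\|b\|_m\le A_0\sqrt m$ for all $m\ge1$. Here $A_0\ge1$ is a fixed number,
and constants may depend on it whenever it occurs in a hypothesis.

\begin{theorem}\label{thm:main}
There are constants $c,c_0$ with the following property. If $\rho>0$
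satisfies $\rho^2\ge c_0\Phi(\rho)$, then with probability at least
$1-\delta$, every solution of \eqref{eq:emp} satisfies
\[
 \|\fh-f^*\|_{\sE}\le c\tau\inf_{f\in\F}\|f-f^*\|_{\sV}+\rho .
\]
If the drift is sub-Gaussian, one may take $\lambda=1$.
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{Mou25b}]\label{cor:mou}
Let $\delta\le1/(2\log n+2\log K)$ and
$\bar\rho=\rho^*+\rho^{\cross}+\rho^{\smpl}$. For suitable constants $c,c_1$,
inequality \eqref{eq:oracle} holds with probability at least $1-\delta$,
provided that
\begin{enumerate}
\item[(a)] the drift is sub-Gaussian or $\delta\ge n^{-A_0\sqrt K}$; and
\item[(b)] $\eta=1$ or $\min(\bar\rho,L_\F)\le A_0$.
\end{enumerate}
\end{corollary}
\noindent These are proved in Sections~\ref{sec:mainproof}
and~\ref{sec:corproof}.

Conditions (a) and (b) are absent from the statement in~\cite{Mou25b}, but
the proof of Lemma~6 there uses both. It bounds the $m$-th moment of the
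drift by a multiple of $\sqrt m$, and it replaces a factor $\rho$ by
$\rho^\eta$. The corollary therefore covers every case that the original
argument covers. No proof can dispense with either condition.

\begin{proposition}\label{prop:counter}
Corollary~\ref{cor:mou} becomes false if either (a) or (b) is deleted, even
under the full assumptions of~\cite{Mou25b}.
\end{proposition}
\noindent The examples are in Appendix~\ref{app:counter}.
Theorem~\ref{thm:main} needs neither condition.

\subsubsection{Comparison to the original proof}

Lemma numbers in brackets refer to~\cite{Mou25b}.

\paragraph{The quadratic term:} The original proves coercivity by a
Fokker--Planck computation [2]. It then controls $\xi(f,g)$ uniformly in both
arguments [4, 6, 10--12, 14]. Only the diagonal $\xi(h,h)$ is needed, and
there the single identity \eqref{eq:ito} does both jobs. The identity
contains no time derivative, so $\kappa$ drops out. It contains no Hessian,
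so we reach the entropy $\J_1(\F;\sX^1)$ in the printed cross radius, where
[6] gives only $\J_1(\F;\sX^2)$.

\paragraph{The linear term:} A covariance estimate is now needed only when
the first argument of $\xi$ is fixed. We apply it to an exact divergence, so
the three-part expansion in [14] becomes the one term \eqref{eq:cov}. The
same decomposition gives the continuity of $B$ [3].

\paragraph{Localization:} Rescaling to one sphere replaces the peeling
argument and the calculus of sub-quadratic functions [8, 9].

\section{Proofs}\label{sec:proofs}

Fix $\rho>0$ with $\rho^2\ge\Phi(\rho)$, and let
$H=\{h\in\F-\fb:\|h\|_{\sE}\le\rho\}$. For $h,h'\in H$ we write
$\Delta=h-h'$. All three functions lie in $\F_*$. Since $\cx_2<\infty$, the
set $H$ is separable in $\sX^2$. Our processes are pathwise continuous in
that norm, so their suprema are measurable.

\subsection{Standard inequalities}\label{sec:tools}

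\paragraph{Moments:} Continuous martingales started at zero satisfy
$\|M_T\|_m\le2\sqrt m\,\|\langle M\rangle_T^{1/2}\|_m$~\cite{CK91}. With
Jensen's inequality, this gives, for $m\ge2$ and functions $\phi,V$ of
$(t,x)$,
\begin{equation}\label{eq:mom}
 \|I(\phi)\|_m+\|\Ih(\phi)\|_m\lesssim\|\phi\|_m,\qquad
 \Big\|\int V^\top dW\Big\|_m\lesssim\sqrt m\,\|V\|_m .
\end{equation}

\paragraph{Bernstein's inequality:} For a function or random variable $\phi$
and $\beta\in\{\frac12,1\}$, write
\[
 \phi\prec_\beta(v,w)\quad\text{if}\quad
 \|\phi\|_m\lesssim m^\beta v^{2/m}w^{1-2/m}\ \text{ for all integers }m\ge2 .
\]
The pairs $(v,w)$ add when functions are added. By H\"older's inequality
applied to $|\phi|^2\cdot|\phi|^{m-2}$, either of the following implies
$\phi\prec_\beta(v,w)$:
\begin{equation}\label{eq:size}
 \|\phi\|_2\lesssim v,\ \ \|\phi\|_\infty\lesssim w;\qquad\text{or}\qquad
 \|\phi\|_{q+1}\lesssim v,\ \ \|\phi\|_m\lesssim m^\beta w\ \ (m\ge2).
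\end{equation}
For centered $Y$ with $\E|Y|^m\le\frac{m!}2v^2w^{m-2}$ for all $m\ge2$,
Bernstein's inequality~\cite[Theorem~2.10]{BLM13} states that
$\Prob(|P_nY|>v\sqrt{2x/n}+wx/n)\le2e^{-x}$. Since $m^m\le e^mm!$,
integrating the tail gives
\begin{equation}\label{eq:bern}
 Y\prec_1(v,w)\quad\Longrightarrow\quad
 \|(P_n-\E)Y\|_m\lesssim v\sqrt{m/n}+wm/n\quad(m\ge1).
\end{equation}

\paragraph{Chaining:} Suppose $Z_0=0$ and
$\|Z_h-Z_{h'}\|_m\le\sqrt m\,d_2(h,h')+m\,d_1(h,h')$ for all $m\ge2$, where
$d_1,d_2$ are semi-metrics on $H$. By Markov's inequality and
\cite[Theorem~3.5 and (4)]{Dir15},
\[
 \big\|\sup\nolimits_H|Z_h|\big\|_m\lesssim
 \J_2(H;d_2)+\J_1(H;d_1)+\sup\nolimits_H\|Z_h\|_m .
\]
Intersecting covers shows that $\J_k$ is subadditive in the metric, up to a
constant. Consequently,
\begin{equation}\label{eq:chain}
\begin{gathered}
 \|Z_h-Z_{h'}\|_m\lesssim
 \sqrt{\tfrac mn}\,\big(a\|\Delta\|_{\sE}+a_2\|\Delta\|_{\sX^2}\big)
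 +\tfrac mn\big(a_0\|\Delta\|_{\sX^0}+a_1\|\Delta\|_{\sX^1}\big)
 \quad(m\ge2)\\
 \Longrightarrow\qquad
 \big\|\sup\nolimits_H|Z_h|\big\|_{2u}\lesssim
 a\,\cx(\rho)+a_0\cx_0+a_1\cx_1+a_2\cx_2 .
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cea} and
Theorem~\ref{thm:main}}\label{sec:mainproof}

Let $S[\phi]=\mh[\phi]-\E[\mh[\phi]\mid\text{paths}]$ be the error due to
sampling times and rewards, and put
$\gamma=\frac12\min(1,\lambda_{\min},\alpha)$. We use three lemmas, proved in
the subsections below. Their claims about $B$ involve neither $\fb$ nor
$\rho$.

\begin{lemma}\label{lem:quad}
For $h\in\F_*$ we have $B[h,h]\ge\gamma\|h\|_{\sE}^2$. Moreover,
$\|\sup_H|(P_n-\E)Y_h|\|_u\lesssim\Phi(\rho)$ for both $Y_h=\xi(h,h)$ and
$Y_h=\Ih(h^2)$.
\end{lemma}

\begin{lemma}\label{lem:lin}
If $\|f\|_{\sX^2}<\infty$ and $h\in\F_*$, then
$|B[f,h]|\lesssim\tau\|f\|_{\sV}\|h\|_{\sE}$. Moreover,
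$\|\sup_H|(P_n-\E)\xi(e_*,h)|\|_u\lesssim\Phi(\rho)$.
\end{lemma}

\begin{lemma}\label{lem:smpl}
We have $\|\sup_H|S[\phi_h]|\|_u\lesssim\Phi(\rho)$ for both
$\phi_h=h\,D\fb$ and $\phi_h=h\,Dh$.
\end{lemma}

\paragraph{Approximation error.} By Lemmas~\ref{lem:quad}
and~\ref{lem:lin} and (MC), the form $B$ is coercive and bounded under
$\|\cdot\|_{\sE}$ on the linear space $\mathbb R_+\F_*$. For $f_0\in\F$, the
functional $B[f^*-f_0,\cdot]$ is bounded there. The convex set $\F-f_0$ is
$\sE$-compact, since $\|h\|_{\sE}^2\lesssim B[h,h]\lesssim L_\F\|h\|_2$ on
$\F_*$. Stampacchia's theorem~\cite[Theorem~II.2.1]{KS80} says that a
variational inequality with a bounded coercive form, over a nonempty closed
convex subset of a Hilbert space, has a unique solution. This gives $\fb$.

For $f\in\F$ and $h=f-\fb$, C\'ea's argument~\cite{Cea64} with
\eqref{eq:pop} gives
\[
 \gamma\|h\|_{\sE}^2\le B[f-f^*,h]+B[e_*,h]\le B[f-f^*,h]
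 \lesssim\tau\|f-f^*\|_{\sV}\|h\|_{\sE}.
\]
Lemma~\ref{lem:cea} follows by the triangle inequality.\qed

\paragraph{Statistical error.} By \eqref{eq:pde},
$\Bh(f,g)=P_n\xi(f^*-f,g)+S[g\,Df]$. Hence
$\Bh(\fb+h,h)=\mathsf M(h)-\mathsf Q(h)$, where
\[
 \mathsf M(h)=P_n\xi(e_*,h)+S[h\,D\fb],\qquad
 \mathsf Q(h)=P_n\xi(h,h)-S[h\,Dh]
\]
are linear and quadratic in $h$, respectively. On $H$ we have
$\E\mathsf M(h)\le0$ by \eqref{eq:pop}, and
$\E\mathsf Q(h)\ge\gamma\|h\|_{\sE}^2$. Let
\[
 Z=\sup\nolimits_H|\mathsf M-\E\mathsf M|
  +\sup\nolimits_H|\mathsf Q-\E\mathsf Q| .
\]
The three lemmas give $\|Z\|_u\lesssim\Phi(\rho)\le\rho^2/c_0$, and Markov's
inequality gives $\Prob(Z>e\|Z\|_u)\le\delta$. So for large $c_0$, we have
$Z<\gamma\rho^2/2$ with probability at least $1-\delta$.

Work on this event, and let $\widehat h=\fh-\fb$. Taking $g=\fb$ in
\eqref{eq:emp} gives $\mathsf Q(\widehat h)\le\mathsf M(\widehat h)$. Suppose
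that $\|\widehat h\|_{\sE}>\rho$, and put $\theta=\rho/\|\widehat h\|_{\sE}<1$.
Then $h=\theta\widehat h$ lies in $H$ by convexity, and
\[
 \gamma\rho^2-Z\le\mathsf Q(h)\le\theta\,\mathsf M(h)\le Z,
\]
a contradiction. Thus $\|\fh-\fb\|_{\sE}\le\rho$, and Lemma~\ref{lem:cea}
completes the proof of Theorem~\ref{thm:main}.\qed

\subsubsection{Proof of Lemma~\ref{lem:quad}}

It\^o's formula for $\frac12h_t(X_t)^2$ gives
\begin{equation}\label{eq:ito}
 \xi(h,h)=\frac{h_0(X_0)^2+h_T(X_T)^2}2
 +\int\Big\{\frac12\nabla h^\top\Lambda\nabla h-\alpha rh^2\Big\}dt
 +\int h\,\nabla h^\top\Lambda^{1/2}dW .
\end{equation}
The last integrand is bounded and $r\le-1$. Taking expectations proves
$B[h,h]\ge\gamma\|h\|_{\sE}^2$.

When $h$ is replaced by $h'$, each boundary term and integrand in
\eqref{eq:ito} changes by at most a constant times
$G=[\Delta]\,([h]+[h'])$, and so does $h^2$. By (MC) and (Interp),
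\begin{equation}\label{eq:G}
 \|G\|_{2q}\lesssim\tau^2\rho\|\Delta\|_{\sE},\qquad
 \|G\|_m\lesssim\sqrt m\,\sigma\rho^\eta\|\Delta\|_{\sX^1}.
\end{equation}
So \eqref{eq:size} with $\beta=\frac12$, followed by \eqref{eq:mom}, gives
$Y_h-Y_{h'}\prec_1(\tau^2\rho\|\Delta\|_{\sE},\,
\sigma\rho^\eta\|\Delta\|_{\sX^1})$ in both cases. Now \eqref{eq:bern} and
\eqref{eq:chain} yield the bound
$\tau^2\rho\,\cx(\rho)+\sigma\rho^\eta\cx_1$.\qed

\subsubsection{Proof of Lemma~\ref{lem:lin}}

The second-order part of $\xi(f,h)$ has integrand
$A=\frac12h\Tr(\Lambda\nabla^2f)$. Up to first-order terms, this is the
divergence of $V=\frac12h\Lambda\nabla f$. Precisely, with
$U=[f]+|\partial_tf|$, we have $\xi(f,h)=I(\phi)-\int A\,dt$, where
\begin{equation}\label{eq:split}
 |\phi|\lesssim(1+|b|)\,U|h|,\qquad
 |A-\nabla\cdot V|\lesssim(1+|\nabla\cdot\Lambda|)\,U[h],\qquad
 |V|\lesssim U|h| .
\end{equation}
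The integrations by parts below have no boundary terms, because the fields
and their divergences are integrable by (MB) and (DR). First,
$\E[\nabla\cdot V_t(X_t)]=-\E[(V_t^\top\nabla\log p_t)(X_t)]$, so
\[
 |B[f,h]|\lesssim
 \big\|1+|b|+|\nabla\cdot\Lambda|+|\nabla\log p|\big\|_4\,
 \|U\|_2\,\|[h]\|_4\lesssim\tau\|f\|_{\sV}\|h\|_{\sE}.
\]

Now let $f=e_*$, $v=\tau\|e_*\|_{\sV^{1,4q}}\|h\|_{\sE}$ and
$w=\|e_*\|_{\sX^2}\|h\|_{\sX^0}$. Then $\|U[h]\|_{2q}\lesssim v$. Since
$q+1<2q$, H\"older's inequality, (MB) and (BC) give
\[
 \|\phi\|_{q+1}+\|A-\nabla\cdot V\|_2+\|V\|_{2q}\lesssim v,\qquad
 \|\phi\|_m\lesssim mw,\qquad |A|\lesssim w,\qquad
 \|A\|_2\lesssim L_\F\|h\|_{\sE}.
\]
It remains to bound $\int\nabla\cdot V\,dt$ in $\mathbb L^2$. For $s<t$,
integrate by parts once in $y$ and once in $x$ against
$\pi=p_s(x)p_{s,t}(y\mid x)$:
\begin{equation}\label{eq:cov}
 \E\big[\nabla\cdot V_s(X_s)\;\nabla\cdot V_t(X_t)\big]
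 =\E\Big[V_s(X_s)^\top\frac{\nabla_x\nabla_y^\top\pi}{\pi}(X_s,X_t)\,
 V_t(X_t)\Big].
\end{equation}
The matrix here equals
$\nabla\log p_s\,(\nabla_y\log p_{s,t})^\top
+\nabla_x\nabla_y^\top p_{s,t}/p_{s,t}$. By (DR), its
$\mathbb L^{q/(q-1)}$ norm is $\lesssim1/(t-s)$. So \eqref{eq:cov} is
$\lesssim(\|V_s(X_s)\|_{2q}^2+\|V_t(X_t)\|_{2q}^2)/(t-s)$. Use this when
$t-s\ge T/K$, and use $xy\le x^2+y^2$ on the left side of \eqref{eq:cov}
otherwise. Integrating over $s<t$ gives
\[
 \Big\|\int\nabla\cdot V\,dt\Big\|_2^2\lesssim
 \|V\|_{2q}^2\log K+\frac{\|\nabla\cdot V\|_2^2}K
 \lesssim v^2\log K+\frac{L_\F^2\|h\|_{\sE}^2}K .
\]
The same bound then holds for $\|\int A\,dt\|_2^2$. Applying the two criteria
\eqref{eq:size} to $\int A\,dt$ and to $I(\phi)$, we obtain
$\xi(e_*,h)\prec_1(v\sqrt{\log K}+L_\F\|h\|_{\sE}/\sqrt K,\ w)$. By
linearity, the choice $h=\Delta$ bounds the increments, and \eqref{eq:bern}
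and \eqref{eq:chain} finish the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:smpl}}

We have $|Dg|\lesssim\|g\|_{\sX^2}+|b|[g]$ for any $g$. Also
$D\fb=\alpha(R-r)f^*-De_*$ and $h\,Dh-h'Dh'=\Delta\,Dh+h'D\Delta$. In both
cases, therefore,
\begin{equation}\label{eq:dom}
 |\phi_h-\phi_{h'}|\lesssim\|\Delta\|_{\sX^2}|h'|+L_\F|\Delta|+|b|\,G',
 \qquad G'=G+[e_*]|\Delta| .
\end{equation}
By \eqref{eq:G} and (MC), $\|G'\|_{2q}\lesssim v$ and
$\|G'\|_m\lesssim\sqrt m\,w$, where now
\[
 v=\big(\tau^2\rho+\tau\|e_*\|_{\sV^{1,4q}}\big)\|\Delta\|_{\sE},\qquad
 w=\sigma\rho^\eta\|\Delta\|_{\sX^1}+\|e_*\|_{\sX^2}\|\Delta\|_{\sX^0}.
\]

We control the factors $|h'|$ and $|b|$ in \eqref{eq:dom} by dividing by one
random variable. Let $\ell=\log(nK/\delta)$, let $b_{\max}$ be the largest
value of $|b|$ at the $nK$ sample points, and set
\[
 \Theta=1+\rho^{-1}\sup\nolimits_H\mh[h^2]^{1/2}+\ell^{-1}b_{\max}.
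\]
Lemma~\ref{lem:quad} gives
$\|\sup_H\mh[h^2]\|_u\lesssim\rho^2+\Phi(\rho)\le2\rho^2$, and (MB) gives
$\|b_{\max}\|_{2\ell}\le(nK)^{1/(2\ell)}2\ell L\lesssim\ell$. Hence
$\|\Theta\|_{2u}\lesssim1$. Attach independent random signs $\varepsilon$ to
the sample points, and let $Z_h=\mh[\varepsilon\phi_h]/\Theta$. Given the
paths, the sample points are independent. Symmetrization
\cite[Lemma~6.3]{LT91} and Cauchy--Schwarz give
\begin{equation}\label{eq:sym}
 \big\|\sup\nolimits_H|S[\phi_h]|\big\|_u
 \le2\big\|\Theta\sup\nolimits_H|Z_h|\big\|_u
 \lesssim\big\|\sup\nolimits_H|Z_h|\big\|_{2u}.
\end{equation}

We have $\mh[h'^2]^{1/2}/\Theta\le\rho$, and $|b|/\Theta\le\min(|b|,\ell)$ at
the sample points. So Khintchine's inequality
$\|\sum_j\varepsilon_jz_j\|_m\le\sqrt m\,|z|$, applied given the data, and
\eqref{eq:dom} yield
\[
 \|Z_h-Z_{h'}\|_m\lesssim\sqrt{\frac m{nK}}
 \Big\{\rho\|\Delta\|_{\sX^2}+\big\|\mh[\psi^2]\big\|_m^{1/2}\Big\},
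 \qquad\psi=L_\F|\Delta|+\min(|b|,\ell)\,G' .
\]
By \eqref{eq:size}, $\psi\prec_{1/2}(v',w')$ with $v'=v+L_\F\|\Delta\|_{\sE}$
and $w'=\ell w+L_\F\|\Delta\|_{\sX^0}$. From the definition it follows that
$\psi^2\prec_1(v'w',w'^2)$ and $\E\mh[\psi^2]\lesssim v'^2$. Then
\eqref{eq:mom} and \eqref{eq:bern} give
$\|\mh[\psi^2]\|_m^{1/2}\lesssim v'+w'\sqrt{m/n}$. Since
$\ell/\sqrt K\le\lambda$, the implication \eqref{eq:chain} bounds
\eqref{eq:sym} by a constant times $\Phi(\rho)$.

This is the only place where $\lambda$ arises. If the drift is sub-Gaussian,
first split off from $\phi_h$ the term $\chi_h=-h\,b^\top\nabla e_*$ or
$\chi_h=h\,b^\top\nabla h$, respectively. Its increments are at most
$|b|G'\prec_1(v,w)$, and $S[\chi_h]=(P_n-\E)(\Ih(\chi_h)-\int\chi_h\,dt)$. So
\eqref{eq:mom}, \eqref{eq:bern} and \eqref{eq:chain} bound it with
$\lambda=1$. The remainder satisfies \eqref{eq:dom} with $G'=0$, and the
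argument above applies to it with $v=w=0$.\qed

\subsection{Proof of Corollary~\ref{cor:mou}}\label{sec:corproof}

Since $n,K\ge2$, we have $\delta\le1/e$. If $\bar\rho\ge2\sqrt{T+2}\,L_\F$,
then $\|\fh-\fb\|_{\sE}\le\bar\rho$ by (BC), and Lemma~\ref{lem:cea}
suffices. Otherwise take $\rho\in(\bar\rho,2\bar\rho)$. Condition (b) gives
$\rho\lesssim\rho^\eta$, and (a) lets us take $\lambda\lesssim\log n$. As
$\rho$ exceeds each radius,
$\Phi^\diamond(\rho)\lesssim\Psi^\diamond(\rho)<\rho^2/c_1$ for each
$\diamond$. For large $c_1$, Theorem~\ref{thm:main} applies to $\rho$. Let
$\rho\downarrow\bar\rho$.\qed

\section{Discussion}\label{sec:disc}

Identity \eqref{eq:ito} shows that the quadratic part of the estimating
equation is of first order on each trajectory. Given this, the oracle
inequality follows by the argument used for least squares. Two questions
remain.
\begin{itemize}
\item Transition densities, and the factor $\sqrt{\log K}$, enter only
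through \eqref{eq:cov}. A forward--backward martingale
decomposition~\cite{LZ88} may remove both when the reversed process is
regular enough. We have not proved this under the present assumptions.
\item The iterative algorithm of~\cite[Theorem~2]{Mou25b}, which we do not
treat, uses a step size that depends on $\kappa$. Can that dependence be
removed as well?
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

For any fixed $c_1$, we construct instances in which, with probability
greater than $\delta$, some solution of \eqref{eq:emp} violates
\eqref{eq:oracle}.

Take $d=T=\alpha=1$, $q=2$, $R\equiv-1$ and $y\equiv0$, so that
$f^*_t=e^{t-1}$. Let $dX_t=-X_t\,dt+dW_t$, with $X_0$ standard logistic. The
marginals are sub-exponential, the transition densities are Gaussian, and
$|p_t'|+|p_t''|\lesssim p_t$, because this holds for $p_0$ and survives
convolution. So (UE), (MB) and (DR) hold in their original forms.

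In both examples $\F-f^*$ is a finite-dimensional compact convex set
containing $0$. Hence $\fb=f^*$, and the right side of \eqref{eq:oracle} is
$\bar\rho=\rho^{\cross}+\rho^{\smpl}$. With primes denoting $x$-derivatives,
\[
 \Bh(f^*+h,g)=-P_n(h_1g_1)(X_1)+\mh[g\,Dh],\qquad
 Dh=\partial_th-xh'+\tfrac12h''-h .
\]

\subsection{Condition (a) cannot be deleted}

Let $K\to\infty$ and $n=\lceil K^{7/4}\rceil$. Fix a smooth $\chi$ equal to
$0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
\[
 h(x)=K^{-1/2}+\chi(x/K)\sin x,\qquad \F=\{f^*+\theta h:|\theta|\le1\}.
\]
Since $\Prob(X_t\ge K)\lesssim e^{-K/2}$, we have
$\|h\|_{\sE}\asymp K^{-1/2}$ and
$\|h\|_{\sV^{2,m}}\lesssim K^{-1/2}+e^{-K/(2m)}\lesssim\sqrt{m/K}$. So the
original assumptions on $\F$ hold with $\eta=1$ and
$\tau,\kappa,\sigma,L_\F=O(1)$. In particular, (b) holds.

Let $Y=h(X_1)^2-\Ih(h\,Dh)$. Then $\Bh(f^*+h,(\theta-1)h)=(1-\theta)P_nY$, so
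$f^*+h$ solves \eqref{eq:emp} whenever $P_nY\le0$. On the set
$\Sigma=\{x\ge2K:\sin2x\le-\frac12\}$ we have
$xhh'\le x(K^{-1/2}-\frac14)$. Thus, for large $K$, $Y\le-K/4$ whenever all
$K$ sampled states lie in $\Sigma$.

Given $X_0\ge10K$, each $X_t$ with $t\ge\frac12$ is Gaussian with mean at
least $3K$ and variance of order one. The expected time spent in $\Sigma$ is
then at least a constant $c'>0$. By Jensen's inequality, the first trajectory
has $Y\le-K/4$ with probability at least $\frac12e^{-10K}(c')^K$. Also
$\E|Y|\lesssim1/K$, so with probability at least $\frac12$ the other
trajectories contribute $O(K^{3/4})$ in total. For a large constant $C$,
there is therefore a solution with error of order $K^{-1/2}$ with probability
greater than $\delta:=e^{-CK}$.

For this $\delta$, we have $\cx(\rho)\lesssim\rho K^{-3/8}$,
$\cx_2\lesssim K^{-3/8}$ and $\cx_0,\cx_1\lesssim K^{-3/4}$. Hence
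$\bar\rho=O(K^{-5/8}\log K)=o(K^{-1/2})$, and \eqref{eq:oracle} fails.

\subsection{Condition (b) cannot be deleted}

Let $K=2$, $\delta=1/n$ and $\eta=0$, so that (a) holds. Choose
$n,J,\omega,M$ large, in that order, and put $\omega_j=\omega\pi^j$. Define
\[
 h_{a,z}=a(1-t)^2+(1-t)\sum_{j=1}^J\frac{z_j}{\omega_j^2}\cos(\omega_jx),
 \qquad
 \F=\Big\{f^*+Mh_{a,z}:|a|\le1,\ \sum_j|z_j|\le12\Big\}.
\]
Let $(t_l,x_l)_{l\le2n}$ be the sample points. Given the times, the $x_l$
have a joint density, and the powers $\pi^j$ are rationally independent. By
the Riemann--Lebesgue lemma, the phases $\omega_jx_l\bmod2\pi$ become i.i.d.\
uniform as $\omega\to\infty$.

We first check the assumptions. Clearly one may take $L_\F,\sigma\lesssim M$.
For (MC), normalize $a^2+\sum_j(z_j/\omega_j)^2=1$ and let $\omega\to\infty$.
Uniformly on this sphere, $h_{a,z}-a(1-t)^2$ and its time derivative tend to
zero. The second and eighth moments of
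$h_{a,z}'=-(1-t)\sum_j(z_j/\omega_j)\sin(\omega_jx)$ tend uniformly to those
for independent phases. Khintchine's inequality then gives
$\tau,\kappa=O(1)$.

Next we find a bad solution. With $o(1)$ terms that do not depend on $z$,
\[
 Dh_{1,z}(t_l,x_l)=-\frac{1-t_l}2\Big\{2(3-t_l)
 +\sum_jz_j\big(\cos(\omega_jx_l)+o(1)\big)\Big\}
 \qquad(\omega\to\infty).
\]
For large $J$ and $\omega$, the following has probability at least $\frac12$:
every sign pattern occurs among the $J$ vectors
$(\cos(\omega_jx_l)+o(1))_{l\le2n}$, with all entries at least $\frac12$ in
modulus. Their convex hull then contains $[-\frac12,\frac12]^{2n}$, as one
sees by comparing support functions. So some admissible $z$ makes $Dh_{1,z}$
vanish at every sample point. Since $h_{1,z}=0$ at $t=1$, the function
$f^*+Mh_{1,z}$ solves \eqref{eq:emp}, with error of order $M$.

Finally, the oscillating part of $\F$ has dimension $J$ and $\sX^1$ norm
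$O(M/\omega)$. For large $\omega$, this gives
$\cx(\rho)\lesssim(M+\rho\sqrt{\log n})/\sqrt n$ and
$\cx_0,\cx_1\lesssim M(\log n)/n$. The term $\tau^2\kappa\rho^\eta\cx_2$ is
linear in $M$, so it is at most $M^2/n$ for large $M$. Hence
$\bar\rho=O(Mn^{-1/4})$, and \eqref{eq:oracle} fails for large $n$.\qed

\end{document}
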